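\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Minimax Bounds for the Tracking Error of Online Finite-Sum Optimization with Nonconvex Components:\\ A Threshold at Dimension Three for Adaptive Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the finite-sum tracking bound of Syed, Dall'Anese, and Hu can be improved. The components are $L$-smooth and possibly nonconvex, and their average is $m$-strongly convex. The minimizer moves by at most $\sigma$ per round, the component gradients there have root mean square at most $G$, and one sampled gradient is observed per round. With $\kappa=L/m$, their bound on the root-mean-square error has order $\kappa^2\sigma+(\sigma G^2/m^2)^{1/3}$ after tuning. When the environment may react to the current query, we show that no algorithm improves this order in dimension $p\ge4$, and that at most a logarithmic factor can be gained for $p=3$. Two quadratic components suffice. For $p\ge6$, the same order is forced by a sequence of functions fixed in advance. In the plane, however, the minimax error against such adaptive environments is $\kappa\sigma+(\kappa\sigma G/m)^{1/2}+(\sigma G^2/m^2)^{1/3}$, up to a factor $\kappa^{o(1)}$. On the line, for the worst number of components, the middle term disappears.
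\end{abstract}

\section{Introduction}

Quadratic constraints reduce the analysis of many optimization methods to small semidefinite programs (SDPs) \cite{LRP,HSL}. Syed, Dall'Anese, and Hu \cite{SDH} carried this approach over to time-varying costs and solved the resulting sequential SDPs in closed form. Their bounds are the best that these SDPs can certify. It remains to ask whether a different algorithm, using the same oracle, could track more accurately.

The question is especially pointed for finite sums $f_t=\frac1n\sum_{i=1}^nf_t^{(i)}$ on $\R^p$. Here the stochastic online gradient descent (OGD) method samples an index $i_t$ and sets
\begin{equation}\label{eq:sogd}
x_{t+1}=x_t-\alpha\nabla f_t^{(i_t)}(x_t).
\end{equation}
If the components are convex, the drift term in \cite[Theorem 4.4]{SDH} has order $\kappa\sigma$. If they are only smooth, the admissible stepsize falls from $1/L$ to $m/L^2$, and the drift term becomes $\kappa^2\sigma$. Like every bound from these SDPs, this one does not depend on $p$. Yet smoothness gives information that \eqref{eq:sogd} does not use: an unusually large sampled gradient is evidence that the minimizer is not near the query. The value of such evidence should depend on the dimension.

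In this paper, we show that the square of the condition number is unavoidable against adaptive environments exactly when $p\ge3$, up to a logarithm at $p=3$. Set $\beta=G/(m\sigma)$ and
\begin{equation}\label{eq:rates}
\Phi_1=\kappa+\beta^{2/3},\qquad
\Phi_2=\kappa+\sqrt{\kappa\beta}+\beta^{2/3},\qquad
\Phi_3=\kappa^2+\beta^{2/3}.
\end{equation}
In the one-gradient model of Section \ref{sec:setting}, we prove the following.
\begin{enumerate}
\item Against adaptive environments, the minimax tracking error has order $\sigma\Phi_3$ for all $p\ge4$ and $n\ge2$. Thus the bound of \cite{SDH} is optimal among all randomized algorithms. For $p=3$ it is optimal within a factor $O(\log2\kappa)$ (Theorem \ref{th:adaptive}).
\item For $p\ge6$ and $n\ge2$, the order is $\sigma\Phi_3$ even if all the functions are fixed in advance. The hard instances hide the minimizer in a Cantor subset of a sphere (Theorem \ref{th:oblivious}).
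\item For $p=2$ and $n\ge2$, the minimax error against adaptive environments is $\sigma\Phi_2$ within a factor $\exp(O(\sqrt{\log2\kappa}))$ (Theorem \ref{th:plane}). The upper bound comes from a new recursive search. The mixed term $\sqrt{\kappa\beta}$ is the largest one when $\kappa<\beta<\kappa^3$. For $p=1$ and the worst $n$, the error is $\sigma\Phi_1$ within a factor $O(\sqrt{\log2\kappa})$ (Theorem \ref{th:line}).
\item For $n\ge2$, the minimax dynamic regret per round has order $m\sigma^2\Phi_3^2$ if $p\ge4$ and the environment is adaptive, or if $p\ge6$ and the functions are fixed in advance (Theorem \ref{th:regret}).
\end{enumerate}

\noindent\emph{Related work.}
Madden, Becker, and Dall'Anese \cite{MBD} proved the tracking lower bound $(\sqrt\kappa-1)\sigma/2$ for linear-span methods with exact gradients in infinite dimension. For noise of uniformly bounded variance, Cutler, Drusvyatskiy, and Harchaoui \cite{CDH} obtained an upper bound of the form $\sigma\Phi_1$. In our setting the variance may grow with the distance to the minimizer. Lower bounds that balance drift against additive noise appear in \cite{BGZ,SHW,Kho}, and the term $\beta^{2/3}$ is of this known type. For stationary sums of nonconvex functions, a $\kappa^2$ term appears in the upper bound of Shalev-Shwartz \cite{SS}. The closest lower bound is that of Zhou and Gu \cite{ZG}, of order $n+n^{3/4}\sqrt\kappa\log(1/\epsilon)$ queries. It concerns linear-span methods under average smoothness, in a dimension that grows with the number of queries. A quadratic sample-size threshold for state-dependent noise also appears in \cite{JP}. To our knowledge, neither a $\kappa^2$ tracking lower bound in fixed dimension nor the planar rate has appeared before. We credit the standard tools where they are used.

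\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean or spectral norm and $\Ball(x,r)$ for a closed Euclidean ball. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide absolute constants. These have not been optimized, and some are very large. For probability laws $P,Q$, the total variation distance is $\TV(P,Q)$ and the squared Hellinger distance is $\Hel(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $\TV\le\sqrt{2\Hel}$.

\subsection{Problem setting}\label{sec:setting}
The parameters $p$, $n$, $0<m\le L$, $\sigma>0$, and $G\ge0$ are known. In round $t=0,1,\ldots$, a possibly randomized algorithm chooses $x_t\in\R^p$ from its past observations. The environment chooses $f_t^{(1)},\ldots,f_t^{(n)}$. Then a fresh uniform index $i_t$ is drawn, and the algorithm observes $i_t$ and the response $g_t=\nabla f_t^{(i_t)}(x_t)$. We require that
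\begin{itemize}
\item[(A1)] each $f_t^{(i)}$ is $L$-smooth, and their average $f_t$ is $m$-strongly convex with minimizer $x_t^*$;
\item[(A2)] $\norm{x_{t+1}^*-x_t^*}\le\sigma$, and $\norm{x_0^*}$ is bounded by a constant that need not be known;
\item[(A3)] $\frac1n\sum_i\norm{\nabla f_t^{(i)}(x_t^*)}^2\le G^2$.
\end{itemize}
This is the first case of \cite[Lemma 4.3]{SDH}, with constant parameters and with $G_t$ read as a root mean square. An \emph{adaptive} environment may randomize and may use the whole history, including $x_t$ but not $i_t$. An \emph{oblivious} environment is a deterministic sequence fixed in advance. Define
\[
\Err_{p,n}=\inf_{\text{algorithms}}\ \sup_{\text{adaptive environments}}\ \limsup_{t\to\infty}\big(\E\norm{x_t-x_t^*}^2\big)^{1/2},
\]
and define $\Err^{\rm obl}_{p,n}\le\Err_{p,n}$ in the same way for oblivious environments.

Dividing points by $\sigma$ and function values by $m\sigma^2$ turns $(m,L,\sigma,G)$ into $(1,\kappa,1,\beta)$. Theorems are stated in the original units. All other statements and all proofs below use the normalized units.

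\section{Preliminaries: The SDP bound and a routine for lower bounds}

We first record the bound that we want to match. Its proof is unaffected by adaptivity.

\begin{proposition}[after {\cite[Theorem 4.4]{SDH}}]\label{prop:ogd}
In every dimension and every adaptive environment, \eqref{eq:sogd} with $\alpha=1/(2\Phi_3)$ satisfies $\limsup_t\E\norm{x_t-x_t^*}^2\le27\Phi_3^2$.
\end{proposition}
\begin{proof}
Set $U_t=\E\norm{x_t-x_t^*}^2$ and $W_t=\E\norm{x_{t+1}-x_t^*}^2$. Averaging over $i_t$ and using Minkowski's inequality gives
\begin{equation}\label{eq:step}
W_t\le U_t-2\alpha\,\E\big[\nabla f_t(x_t)^T(x_t-x_t^*)\big]+2\alpha^2(\kappa^2U_t+\beta^2),
\qquad \sqrt{U_{t+1}}\le\sqrt{W_t}+1.
\end{equation}
By strong convexity and $2\alpha\kappa^2\le1$, we have $W_t\le(1-\alpha)U_t+2\alpha^2\beta^2$. Hence
\[
U_{t+1}\le(1+\alpha/2)W_t+1+2/\alpha\le(1-\alpha/2)U_t+3\alpha^2\beta^2+3/\alpha .
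\]
It follows that $\limsup U_t\le6\alpha\beta^2+6/\alpha^2\le27\Phi_3^2$, because $\beta^2\le\Phi_3^3$.
\end{proof}

Say that a class of environments \emph{forces error $R$} if, for every algorithm, it contains an environment with $\limsup_T\frac1T\sum_{t<T}\E\norm{x_t-x_t^*}^2\ge R^2$. The corresponding minimax error is then at least $R$. Such a bound passes to higher dimensions: add $\frac12\norm{y'}^2$ to every component, where $y'$ collects the new coordinates.

Let $\mu$ be a probability measure on a compact subset $Z$ of the unit sphere. Assume that every ball of radius $r_0$ has mass at most $1/2$, where $r_0\in(0,1]$ is an absolute constant. An \emph{$(\eta,\gamma)$-family} assigns random components $F^{(1)},\ldots,F^{(n)}$ to each $z\in Z$ and each query $x$, subject to two conditions. First, they satisfy (A1) with minimizer $z$, and $\norm{\nabla F^{(i)}(z)}\le\gamma$ for all $i$. Second, if $P_{z,x}$ is the law of $(i,\nabla F^{(i)}(x))$ for uniform $i$, there are reference laws $Q_x$, independent of $z$, with
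\begin{equation}\label{eq:info}
\int\Hel(P_{z,x},Q_x)\,d\mu(z)\le\eta\qquad\text{for all }x .
\end{equation}
The family is \emph{oblivious} if the components do not depend on $x$. The next reduction uses the standard comparison of an interactive experiment with a reference experiment; see \cite{Jay,FKQR}.

\begin{proposition}\label{prop:reduction}
If an $(\eta,\gamma)$-family exists, adaptive environments force error $\gtrsim1+\min\{1/\eta,\beta/\gamma\}$, where $\beta/0=\infty$. If the family is oblivious, so do oblivious environments.
\end{proposition}
\begin{proof}
Let $N=\lfloor\min\{1/(16000\eta),\beta/\gamma\}\rfloor$, and suppose first that $N\ge1$. Split time into blocks of length $2N$ and draw a fresh $z\sim\mu$ for each block. In its $j$th round, set $r_j=\frac12\min\{j,2N+1-j\}$, draw fresh components for $(z,x_t/r_j)$, and use
\[
f_t^{(i)}(y)=r_j^2F^{(i)}(y/r_j).
\]
The minimizer $r_jz$ moves by at most $1$, also between blocks, and $r_j\gamma\le\beta$. Thus (A1)--(A3) hold.

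Condition on the algorithm's random seed and on all earlier blocks. Let $P_z$ be the law of the observations in the block, and let $Q$ be their law when the rescaled reference laws are used. Let $H_j$ be the squared Hellinger distance between the two conditional laws in round $j$. It is determined by $z$ and the earlier observations.

Fix $\theta=1/800$. Let $P'_z$ follow $P_z$ in round $j$ if $H_1+\cdots+H_j\le\theta$, and follow $Q$ otherwise. By backward induction, if an amount $b$ of the budget $\theta$ is unused, the remaining observations under $P'_z$ and $Q$ have affinity $1-\Hel\ge1-b$. The inductive step is $(1-H_j)(1-b+H_j)\ge1-b$. Hence $\TV(P'_z,Q)\le\sqrt{2\theta}$. Since $P_z$ and $P'_z$ agree until the budget is exceeded,
\[
\TV(P_z,Q)\le P'_z\Big(\sum_jH_j>\theta\Big)+\sqrt{2\theta}
\le\frac1\theta\,\E_Q\sum_jH_j+2\sqrt{2\theta}.
\]
By \eqref{eq:info}, the $\mu$-average of the right side is at most $1600N\eta+1/10\le1/5$. Under $Q$, the queries are independent of $z$. In the true experiment, therefore, $\norm{x_t-r_jz}>r_0r_j$ with probability at least $3/10$. The block average of $\E\min\{\norm{x_t-x_t^*}^2,N^2\}$ is thus $\gtrsim N^2$.

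If $N=0$, use instead the components $\frac12\norm{y-x_t^*}^2$ with $x_t^*=\pm e_1/2$ and independent fair signs. Then $\E\min\{\norm{x_t-x_t^*}^2,1\}\ge1/8$.

In the oblivious case, the whole random sequence can be drawn in advance. The truncated errors are bounded, so the reverse Fatou lemma yields one deterministic sequence with the required bound.
\end{proof}

Our routine is therefore to choose a reference response and then to build, for most $z$, components that nearly reproduce it. Noise hides the remaining difference. For $n\ge2$, fix numbers $a_1,\ldots,a_n$ with sum zero and $\frac12\le|a_i|\le1$: use pairs $(1,-1)$ and, for odd $n$, one triple $(1,-\frac12,-\frac12)$. Let $\omega\in[-1,1]^p$ have independent coordinates with density $\cos^2(\pi u/2)$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/4$. Since $\Hel$ is subadditive over products, $\Hel(\omega+v,\omega)\le\pi^2\norm v^2/8$. Thus, for $s>0$ and every $i$,
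\begin{equation}\label{eq:shift}
\Hel(h+a_is\omega,\ h'+a_is\omega)\le8\norm{h-h'}^2/s^2 .
\end{equation}

Two elementary oblivious families, with $p=1$ and $\mu$ uniform on $\{\pm1\}$, illustrate the routine.

\begin{lemma}\label{lem:basic}
In every dimension, oblivious environments with convex quadratic components force error $\gtrsim1+\beta^{2/3}$ if $n\ge2$, and error $\gtrsim\kappa$ if $n=\lfloor\kappa\rfloor$.
\end{lemma}
\begin{proof}
The constant lower bound was shown in the case $N=0$ above. For $\beta>0$, take $F^{(i)}(y)=\frac12(y-z)^2+a_i\gamma\omega y$ with $\gamma=\beta^{1/3}$ and reference response $x+a_i\gamma\omega$. Then $\eta=8/\gamma^2$ works. For the second claim, take $F^{(1)}(y)=\frac n2(y-z)^2$, all other components zero, and reference response zero. This is a $(1/n,0)$-family.
\end{proof}

\section{Lower bounds for the tracking error}

\subsection{Analysis of adaptive environments}
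We place the minimizer on the unit sphere and let the reference response point away from the origin. A query inside the ball requires a correction to this response. However, the deeper the query, the more noise smoothness permits, and the two effects balance.

\begin{lemma}\label{lem:sphere}
Let $p\in\{2,3,4\}$, $n\ge2$, and $400/\kappa\le\epsilon\le1$. Set $J_2=1/\epsilon$, $J_3=\log(2/\epsilon)$, and $J_4=1$. There is an $(\eta,\gamma)$-family of quadratics with $\eta\lesssim J_p/\kappa^2$ and $\gamma=\kappa\epsilon$. If $\epsilon=400/\kappa$, there is also one with $\gamma=0$.
\end{lemma}
\begin{proof}
Let $\mu$ be uniform on the unit sphere. For a query $x$, set
\[
d=\big|\norm x-1\big|,\qquad s=d+\epsilon,\qquad v=\kappa s\omega/24 ,
\]
and take $4x+a_iv$ as the reference response. Note that $\norm v\le\kappa s/12$. Given $z$, put $\xi=x-z$ and $r=\norm\xi\ge d$.

Suppose $r\ge\epsilon$, so that $s\le2r$. Define
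\[
u=4x-\xi+\frac{4s}{r^2}\xi,\qquad
A=I+\frac{uu^T}{u^T\xi},\qquad
S=\frac{v\xi^T+\xi v^T}{r^2}-\frac{(v^T\xi)\,\xi\xi^T}{r^4}.
\]
Since $2x^T\xi=\norm x^2-1+r^2\ge r^2-2d$, we have $u^T\xi\ge r^2+4\epsilon\ge\epsilon(1+r^2)$. Also $4x-\xi=4z+3\xi$, so $\norm u^2\le(12+3r)^2\le153(1+r^2)$. Hence
\[
I\preceq A\preceq(1+153/\epsilon)I\preceq\tfrac\kappa2I,\qquad \norm S\le3\norm v/r\le\tfrac\kappa2 .
\]
The components $F^{(i)}(y)=\frac12(y-z)^T(A+a_iS)(y-z)$ satisfy (A1), and all their gradients vanish at $z$. As $A\xi=\xi+u$ and $S\xi=v$,
\[
\nabla F^{(i)}(x)=4x+\frac{4s}{r^2}\xi+a_iv .
\]
By \eqref{eq:shift}, $\Hel(P_{z,x},Q_x)\lesssim(\kappa r)^{-2}$.

Suppose $r<\epsilon$. Take $F^{(i)}(y)=\frac12\norm{y-z}^2+a_iv^Ty$. The gradients at $z$ have norm at most $\kappa\epsilon$. The response is shifted from the reference by $\norm{4z+3\xi}\le7$, so $\Hel\lesssim(\kappa\epsilon)^{-2}$. If $\epsilon=400/\kappa$, we may drop the linear term, because this bound then follows from $\Hel\le1$.

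In all cases, $\Hel\lesssim\kappa^{-2}\max\{r,\epsilon\}^{-2}$. Since $\mu(\Ball(x,\rho))\lesssim\rho^{p-1}$, summing over dyadic shells gives $\int\max\{r,\epsilon\}^{-2}d\mu\lesssim J_p$.
\end{proof}

\begin{theorem}\label{th:adaptive}
Under (A1)--(A3), for every $n\ge2$,
\[
\Err_{2,n}\gtrsim\sigma\Phi_2,\qquad
\sigma\Big(\frac{\kappa^2}{\log2\kappa}+\beta^{2/3}\Big)\lesssim\Err_{3,n}\lesssim\sigma\Phi_3,\qquad
\Err_{p,n}\asymp\sigma\Phi_3\quad(p\ge4).
\]
The lower bounds are forced by adaptive environments with quadratic components.
\end{theorem}
\begin{proof}
Proposition \ref{prop:ogd} gives the upper bounds. Lemma \ref{lem:basic} gives the term $\beta^{2/3}$, and it settles the case $\kappa<400$. For $\kappa\ge400$, apply Proposition \ref{prop:reduction} to the family with $\gamma=0$. This gives the orders $\kappa$, $\kappa^2/\log2\kappa$, and $\kappa^2$ for $p=2,3,4$, respectively.

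It remains to obtain $\sqrt{\kappa\beta}$ for $p=2$. If $400^2\kappa\le\beta\le\kappa^3$, take $\epsilon=\sqrt{\beta/\kappa^3}$. The forced error is $\gtrsim\min\{\kappa^2\epsilon,\beta/(\kappa\epsilon)\}=\sqrt{\kappa\beta}$. Outside this range, $\sqrt{\kappa\beta}\lesssim\kappa+\beta^{2/3}$.
\end{proof}

\begin{remark}
The dimension enters through the integral of $\norm{x-z}^{-2}$ over the sphere. For $x$ on the sphere, it diverges polynomially if $p=2$, diverges logarithmically if $p=3$, and converges if $p\ge4$.
\end{remark}

\subsection{Analysis of oblivious environments}
The preceding quadratics depend on the query. One fixed function cannot have a radial gradient on the whole sphere and still single out $z$, because it would be constant on the sphere. We avoid this obstruction by letting the function change its value only in the gaps of a Cantor set. The idea is reminiscent of Whitney's functions that are nonconstant on their critical sets \cite{Whi}.

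\begin{lemma}\label{lem:cantor}
There are a compact subset $Z$ of the unit sphere in $\R^6$, a probability measure $\mu$ on $Z$, an absolute constant $A\ge1$, and an $(A-1)$-smooth function $\psi:\R^6\to\R$ such that
\[
\mu(\Ball(x,r))\lesssim r^4,\qquad \psi(0)=0,\qquad \psi(y)\ge\norm y^2,\qquad
\nabla\psi(z'-z)=0\quad(z,z'\in Z).
\]
\end{lemma}
\begin{proof}
Let $M=16^4$ and $\lambda=1/(16M)$. Consider the points $y=\sum_{j\ge1}d_j\lambda^j\in[0,\frac1{16}]^5$ with digits $d_j\in\{0,\ldots,M-1\}^5$. Let $Z$ be their image under $y\mapsto(y,\sqrt{1-\norm y^2})$, and let $\mu$ correspond to independent uniform digits. This map multiplies distances by a factor in $[1,1.1]$. If the digits of two points first differ in position $j$, their distance in $Z$ therefore lies in $[\frac{15}{16}\lambda^j,\frac3{16}\lambda^{j-1}]$. So a ball of radius $\lambda^j/4$ has mass at most $M^{-5j}=\lambda^{4j}$, which gives the first claim. Moreover, no distance in $Z$ lies in an interval $[\lambda^j/4,\lambda^j/2]$ with $j\in\mathbb Z$.

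Let $\chi:[0,\infty)\to[0,1]$ be infinitely differentiable, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Set
\[
\psi(y)=\lambda^{-2}\sum_{j\in\mathbb Z}\lambda^{2j}\chi(\norm y/\lambda^j).
\]
The term with $\lambda\norm y<\lambda^j\le\norm y$ gives $\psi(y)\ge\norm y^2$, and summing the geometric series gives $\psi(y)\lesssim\norm y^2$. The terms vary only on the disjoint shells $\lambda^j/4\le\norm y\le\lambda^j/2$. Hence $\norm{\nabla\psi(y)}\lesssim\norm y$, the Hessian is bounded away from the origin by an absolute constant, and $\nabla\psi$ vanishes outside these shells. The remaining claims follow.
\end{proof}

\begin{theorem}\label{th:oblivious}
Under (A1)--(A3), for all $p\ge6$ and $n\ge2$, oblivious environments force error $\gtrsim\sigma\Phi_3$. In particular, $\Err^{\rm obl}_{p,n}\asymp\sigma\Phi_3$.
\end{theorem}
\begin{proof}
By Section 2, it suffices to construct an oblivious $(\eta,0)$-family with $\eta\lesssim\kappa^{-2}$ for $p=6$ and $\kappa\ge250A^2$. Use $Z,\mu,\psi$ from Lemma \ref{lem:cantor}. Put $\epsilon=250A^2/\kappa$ and $d(x)=\operatorname{dist}(x,Z)$.

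\emph{The average.} Let $\phi(0)=0$ and $\phi'(s)=\min\{1,\max\{0,s/\epsilon\}\}$. Define
\[
K_z(x)=A(\norm x^2-1)+\psi(x-z)-\tfrac12\norm{x-z}^2,\qquad
F_z(x)=\tfrac12\norm{x-z}^2+\phi(K_z(x)).
\]
The function $K_z$ is convex and $3A$-smooth, with $K_z(z)=0$ and $\nabla K_z(z)=2Az$. As $\phi$ is convex and nondecreasing with $\phi'(0)=0$, the function $F_z$ is $1$-strongly convex with minimizer $z$. On the set $\{K_z\le1\}$ we have $\norm x\le2$, and hence $\norm{\nabla K_z}\le11A$. The Lipschitz constant of $\nabla F_z$ is therefore at most $1+3A+121A^2/\epsilon\le\kappa/2$.

If $K_z(x)\ge\epsilon$, then $\nabla F_z(x)=2Ax+\nabla\psi(x-z)$. Comparing $x$ with its nearest point in $Z$ gives
\begin{equation}\label{eq:close}
\norm{\nabla F_z(x)-2Ax}\le A\,d(x).
\end{equation}
If $K_z(x)<\epsilon$, we still have $\norm{\nabla F_z(x)-2Ax}\lesssim1$. Since $K_z(x)\ge\frac12\norm{x-z}^2-2A\,d(x)$, this second case is rare:
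\begin{equation}\label{eq:rare}
\mu\{z:K_z(x)<\epsilon\}\lesssim(d(x)+\epsilon)^2 .
\end{equation}

\emph{The noise.} By the Whitney decomposition \cite[Chapter VI, \S1]{Ste}, $\R^6\setminus Z$ is a union of closed cubes $C_j$ with $\operatorname{diam}C_j\le\operatorname{dist}(C_j,Z)\le4\operatorname{diam}C_j$, such that each point lies in at most $12^6$ of the concentric dilates $\frac98C_j$. Let $c_j$ and $\ell_j$ be their centers and side lengths. Fix a $C^\infty$ function $\vartheta$ that equals $1$ near $[-\frac12,\frac12]^6$ and is supported in $(-\frac9{16},\frac9{16})^6$. With independent copies $\omega_j$ of $\omega$, set
\[
N(x)=c\kappa\sum_j\ell_j\,\vartheta\Big(\frac{x-c_j}{\ell_j}\Big)\,\omega_j^T(x-c_j).
\]
On $\frac98C_j$ we have $d\asymp\ell_j$. Thus $N=0$ on $Z$, while off $Z$,
\[
|N|\lesssim c\kappa d^2,\qquad\norm{\nabla N}\lesssim c\kappa d,\qquad\norm{\nabla^2N}\lesssim c\kappa .
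\]
It follows that $\nabla N=0$ on $Z$ and that $\nabla N$ is $O(c\kappa)$-Lipschitz. (Use the Hessian bound on segments that avoid $Z$, and the gradient bound on those that meet it.) Choose the absolute constant $c>0$ so that $N$ is $\kappa/2$-smooth. Then $F^{(i)}=F_z+a_iN$ satisfies (A1) and $\nabla F^{(i)}(z)=0$.

\emph{The information bound.} Take $2Ax+a_i\nabla N(x)$ as the reference response. For $x\in C_j$, the vector $\nabla N(x)$ equals $c\kappa\ell_j\omega_j$ plus a vector independent of $\omega_j$. Adding independent noise cannot increase $\Hel$. So \eqref{eq:shift}--\eqref{eq:rare} give, with $d=d(x)>0$,
\[
\int\Hel(P_{z,x},Q_x)\,d\mu(z)\lesssim\kappa^{-2}+(d+\epsilon)^2\min\{1,(\kappa d)^{-2}\}\lesssim\kappa^{-2}.
\]
If $d=0$, the two laws coincide outside the set in \eqref{eq:rare}, and the same bound holds.
\end{proof}

\section{Improved tracking error bounds in dimensions one and two}

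Write $z_t=x_t^*$, $h_t=\nabla f_t(x_t)$, and $\nu_t=\norm{\nabla f_t^{(i_t)}(z_t)}$. Let $\E_t$ denote expectation given everything that precedes the draw of $i_t$. This section uses only the following consequences of (A1)--(A3):
\begin{equation}\label{eq:oracle}
\begin{gathered}
\E_tg_t=h_t,\qquad h_t^T(x_t-z_t)\ge\norm{x_t-z_t}^2,\qquad\norm{z_{t+1}-z_t}\le1,\\
\norm{g_t}\le\kappa\norm{x_t-z_t}+\nu_t,\qquad\E_t\nu_t^2\le\beta^2 .
\end{gathered}
\end{equation}
We may assume $\beta\le\kappa^3$, since otherwise $\Phi_3\le2\beta^{2/3}$ and Proposition \ref{prop:ogd} suffices.

The \emph{energy} of a set of rounds is the sum of $\norm{g_t}^2$ over it. We use the following fact repeatedly. If $v_t$ is determined before $i_t$ and $\norm{v_t}\le b$, then the martingale $\sum(g_t-h_t)^Tv_t$, stopped at a bounded stopping time, has second moment at most $b^2$ times the expected energy. Doob's inequality then controls its maximum.

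\subsection{From proximity tests to tracking}
A \emph{test of width $w$ and accuracy $\delta$} takes a center $c$ and a unit vector $e$. It queries points of $\Ball(c,4w)$ for at most $\delta w$ rounds, and it may \emph{clear} $c$. Let $z$ be the minimizer in its first round. Under \eqref{eq:oracle}, and conditionally on everything that precedes the first response, we require:
\begin{itemize}
\item[(T1)] if $\norm{c-z}\le w$, it clears $c$ with probability at most $\delta$;
\item[(T2)] if $\norm{c-z}\ge100w$ and the angle between $c-z$ and $e$ is at most $\pi/8$, it clears $c$ with probability at least $1-\delta$.
\end{itemize}
The conditions \eqref{eq:oracle} are preserved by orthogonal maps and by dividing all points and responses by a number larger than one. A test for one direction and width $w$ thus gives tests for all directions and all larger widths, of the same duration. The next argument is a form of noisy search with backtracking \cite{FRPU}.

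\begin{proposition}\label{prop:track}
There is an absolute $\delta>0$ such that, for $p\le2$, a test of width $w$ and accuracy $\delta$ yields an algorithm with $\limsup_t\E\norm{x_t-z_t}^2\lesssim w^2$.
\end{proposition}
\begin{proof}
Keep a center $c$ and a radius $R\ge R_0:=1000w$, starting from $(0,R_0)$. In each epoch, take an $R/2000$-net of $\Ball(c,R)$, consisting of an absolute number $N_0$ of its points. At each of them, run tests of width $R/1000$ in $16$ equally spaced directions (in both directions if $p=1$). If some net point is never cleared, move $c$ to it and replace $R$ by $\max\{R/2,R_0\}$. Otherwise keep $c$ and double $R$. Pad each test to $\lfloor\delta w\rfloor$ rounds by querying its center. For small $\delta$, epochs then have a fixed length of at most $w/2\le R/2000$.

Let $\Delta$ be the distance from $c$ to the minimizer at the start of the epoch, and put $V=\max\{R,4\Delta^2/R\}$. Primes refer to the next epoch. With conditional probability at least $1-16N_0\delta$, no test makes an error of type (T1) or (T2). On this event there are two cases.
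\begin{itemize}
\item Some point survives. It was within $R/8$ of the minimizer at the start, since otherwise (T2) applies to one of its tests. So $\Delta'\le R/4\le R'/2$ and $V'=R'\le\max\{V/2,R_0\}$.
\item No point survives. Then $\Delta>R$ by (T1), so $V=4\Delta^2/R$ and $V'\le0.6V$.
\end{itemize}
In any epoch, $\Delta'\le\Delta+2R$ and $R/2\le R'\le2R$, so $V'\le68V$. For small $\delta$, we obtain $\E V'^2\le\frac12\E V^2+R_0^2$. The initial $V$ is bounded by (A2), and every error in the epoch is at most $\Delta+2R\le3V$.
\end{proof}

\subsection{Analysis of a recursive test in the plane}
The test divides a square into about $k^2$ cells and examines them recursively. It has two ways to make progress. Large responses rule out the cell being examined. Responses that persistently point up or to the right rule out the rest of a column or a row. If the minimizer is far to the lower left, the responses must point up or to the right on average. But only $O(k)$ cells can show this behavior before all rows and columns are exhausted. This count keeps the cost nearly proportional to the side length of the square.

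Let $e=(1,1)/\sqrt2$, and let $k$ be an integer larger than a sufficiently large absolute constant. Put $D=\kappa+\sqrt{\kappa\beta}$ and $B=36000$. For levels $l\ge0$, define
\[
\tau_l=k^l\lceil1+\beta/\kappa\rceil,\qquad w_l=2k\tau_l,\qquad
\Lambda_l=B^lk^3Dw_l,\qquad\Theta_l=k^3\Lambda_l .
\]
These choices ensure
\begin{equation}\label{eq:params}
\tau_{l+1}=w_l/2,\qquad\kappa w_l\le\Lambda_l/k^3,\qquad\beta^2\tau_l\le\Lambda_l^2/k^6,\qquad\kappa^2\tau_0\le2D^2 .
\end{equation}
A \emph{call of level $l$ at $c$} follows these rules.

\medskip\noindent\textbf{Stopping.} Once the energy of the call exceeds $\Lambda_l^2$, it raises an \emph{alarm}, clears $c$, and ends. If it has used $\tau_l$ rounds without clearing $c$, it \emph{times out}. The rounds of a call include those of its subcalls, and ending a call interrupts them.

\medskip\noindent\textbf{Level $0$.} Run \eqref{eq:sogd} from $c$ with stepsize $\alpha_0=w_0/\Lambda_0$. Clear $c$ and end as soon as the next iterate lies outside $\Ball(c,4w_0)$.

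\medskip\noindent\textbf{Level $l\ge1$.} Write $w'=w_{l-1}$. Go through the grid $c+w'\{-k,\ldots,k\}^2$ in lexicographic order, skipping discarded points. A \emph{visit} to a grid point $c'$ repeats calls of level $l-1$ at $c'$ until two consecutive ones clear it. Clear $c$ and end when the grid is exhausted.

By induction, all queries of a level $l$ call lie in $\Ball(c,4w_l)$. During a visit to $c'$, therefore,
\[
u_t:=\frac{x_t-c'}{16w'}+\Big(\frac14,\frac14\Big)\in\Big[0,\frac12\Big]^2 .
\]
Each visit is divided into consecutive \emph{segments}. For a polynomial $\varphi$, let $M[\varphi]=\sum\varphi(u_t)g_t$, summed over the current segment. The segment \emph{closes} as soon as $\norm{M[\varphi]}_\infty\ge\Theta_l$ for some monomial $\varphi(u)=u_1^iu_2^j$ with $i,j\ge0$.\footnote{Only finitely many monomials need to be checked, since $\varphi(u_t)\le2^{-i-j}$.} Pick one such $\varphi$. For $q=1,2$, if the $q$th coordinate of $M[1]$, $M[\varphi]$, or $M[1-\varphi]$ is at least $\Theta_l/8$, make a \emph{cut} in direction $q$: discard all grid points $c'+iw'e_q$ with $i\ge2000$. Then start a new segment. An alarm takes precedence over a cut.

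\medskip
At most $k$ subcalls of one call can time out, and a visit with $s$ timeouts contains at most $2s+2$ subcalls. Hence
\begin{equation}\label{eq:count}
\text{any $V$ visits of one call contain at most $2V+2k$ subcalls.}
\end{equation}
The monomial weights control the movement of the queries within a visit, as the next lemma shows.

\begin{lemma}\label{lem:segment}
Let $J$ be an initial part of a segment of a level $l$ call, in a visit to $c'$, containing no alarm of that call. Let $\varphi$ be a monomial or one minus a monomial. If $\norm{z_t-y}\le2w'$ for all $t\in J$, then, with $M[\varphi]$ summed over $J$,
\[
\Big|\sum_{t\in J}\varphi(u_t)\,g_t^T(x_t-z_t)-M[\varphi]^T(c'-y)\Big|\le200\,w'\Theta_l .
\]
\end{lemma}
\begin{proof}
Every response in $J$ has norm at most $\Lambda_l\le\Theta_l$. So all partial sums with monomial weights are at most $2\Theta_l$ in the sup norm, and those with weight $\varphi$ or $u_q\varphi$ are at most $4\Theta_l$. Substituting $x_t-c'=16w'u_t-4w'(1,1)$ gives $|\sum\varphi(u_t)g_t^T(x_t-c')|\le160w'\Theta_l$. Summation by parts gives $|\sum\varphi(u_t)g_t^T(z_t-y)|\le4\sqrt2\,\Theta_l(2w'+\tau_l)\le15w'\Theta_l$.
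\end{proof}

\begin{lemma}\label{lem:sound}
If $\norm{z_t-c}_\infty\le w_l$ in the first round of a level $l$ call at $c$, the call clears $c$ with conditional probability at most $k^{-2}$.
\end{lemma}
\begin{proof}
Throughout the call, $\norm{x_t-z_t}\le6w_l$, and so
\begin{equation}\label{eq:gsq}
\norm{g_t}^2\le72\kappa^2w_l^2+2\nu_t^2 .
\end{equation}

Let $l=0$. By \eqref{eq:params} and \eqref{eq:gsq}, the expected energy is $O(\Lambda_0^2/k^6)$, so an alarm has probability $O(k^{-6})$. Each move of the minimizer adds at most $12w_0$ to its squared distance from the next query. Hence
\[
\norm{x_{t+1}-z_t}^2\le2w_0^2+12w_0\tau_0+\alpha_0^2\sum_{s\le t}\norm{g_s}^2+2\alpha_0\sum_{s\le t}(h_s-g_s)^T(x_s-z_s),
\]
where the sums start with the call and $x_{t+1}$ denotes the next gradient iterate. Leaving $\Ball(c,4w_0)$ makes the left side at least $6w_0^2$. Without an alarm, the first three terms total at most $4w_0^2$. The last term is a martingale with second moment $O(w_0^4/k^6)$. So the call clears $c$ with probability $O(k^{-6})$.

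Let $l\ge1$. Since $\tau_l=w'/2$, the grid point $c^*$ nearest to the initial minimizer satisfies $\norm{z_t-c^*}_\infty\le w'$ throughout the call. Clearing $c$ requires one of three events.

\emph{An alarm.} By \eqref{eq:count}, there are at most $10k^2$ subcalls. Each has energy at most $\Lambda_{l-1}^2$ before its last round. By \eqref{eq:gsq}, the energy of the call is at most
\[
10k^2\big(\Lambda_{l-1}^2+72\kappa^2w_l^2\big)+2\sum\nu_t^2\le\tfrac12\Lambda_l^2+2\sum\nu_t^2 .
\]
By \eqref{eq:params}, the expected energy is at most $\Lambda_l^2$, and an alarm has probability at most $4k^{-6}$.

\emph{A cut that discards $c^*$.} Then $c^*=c'+iw'e_q$ with $i\ge2000$, and $M[\varphi]_q\ge\Theta_l/8$ for a weight $\varphi$ allowed in Lemma \ref{lem:segment}. That lemma, with $y=c^*$, gives
\[
\sum_{t\in J}\varphi(u_t)g_t^T(x_t-z_t)\le-50w'\Theta_l
\]
on the segment $J$. Every summand has nonnegative conditional mean. For each monomial $\pi$, let $Y^\pi$ be the martingale over the whole call with increments $\pi(u_t)(g_t-h_t)^T(x_t-z_t)$. The last display forces some $|Y^\pi|$ to reach $w'\Theta_l$. Since $\sum_\pi\pi(u_t)^2\le2$, Doob's inequality and a union bound show that this has probability at most
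\[
\frac{2(6w_l)^2\Lambda_l^2}{(w'\Theta_l)^2}=72k^{-4}.
\]

\emph{A completed visit to $c^*$.} Two consecutive subcalls among the first $2k+2$ of that visit must clear $c^*$. By induction and successive conditioning, this has probability at most $(2k+1)k^{-4}$.

For large $k$, the three probabilities sum to at most $k^{-2}$.
\end{proof}

\begin{lemma}\label{lem:complete}
Suppose $\tau_\ell w_\ell\ge k^6\Lambda_\ell$. If the hypothesis of (T2) holds with $w=w_\ell$, a call of level $\ell$ times out with conditional probability at most $k^{-2}$.
\end{lemma}
\begin{proof}
Let $\rho=\norm{c-z}\ge100w_\ell$ at the start of this outer call. Define the \emph{gain} of a set of rounds to be $\rho^{-1}\sum g_t^T(x_t-z_t)$. For any $x\in\Ball(c,4w_\ell)$ and any round of the call, $(x-z_t)/\rho$ is within $0.05$ of $(c-z)/\rho$. Its coordinates thus lie in $[0.3,1]$, and its norm lies in $[0.95,1.05]$.

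We claim that, on every sample path, the following holds for the outer call and all calls inside it:
\begin{equation}\label{eq:gain}
\text{an initial part of a level $l$ call with no alarm of that call has gain at most $k^6\Lambda_l$.}
\end{equation}
For a level $0$ call at $c_0$, the partial sums of the responses have norm at most $5\Lambda_0$. Summation by parts gives $\sum g_t^T(c_0-z_t)\le5.5\rho\Lambda_0$. Moreover,
\[
\sum g_t^T(x_t-c_0)=\frac{\alpha_0}2\Big(\sum\norm{g_t}^2-\Big\lVert\sum g_t\Big\rVert^2\Big)\le\frac{w_0\Lambda_0}2 .
\]
So the gain is at most $6\Lambda_0$.

For $l\ge1$, apply Lemma \ref{lem:segment} with $\varphi=1$ and with $y$ the last minimizer of the segment. The gain of a segment is then at most $M[1]^Tv+2\Theta_l/k$ for some $v\in[0.3,1]^2$. A segment that has not closed has gain at most $3\Theta_l$. Suppose that a segment closes through the monomial $\varphi$ and makes no cut. Then $M[\varphi]_q\le-\Theta_l$ for some $q$, so
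\[
M[1]_q=M[\varphi]_q+M[1-\varphi]_q\le-\tfrac78\Theta_l ,
\]
while the other coordinate of $M[1]$ is at most $\Theta_l/8$. Its gain is at most $(-2.1+1)\Theta_l/8+2\Theta_l/k\le0$. Hence a visit with no cut has gain at most $3\Theta_l$, however long it lasts.

On each grid line parallel to $e_q$, at most $2000$ visits make a cut in direction $q$, because the first such cut discards all but the next $1999$ points. So at most $4000(2k+1)$ visits make a cut. By \eqref{eq:count}, they contain at most $Bk/2$ subcalls. Each subcall has gain at most $k^6\Lambda_{l-1}$ before its last round, by induction, and at most $2\Lambda_l$ in that round. As $\Lambda_l=Bk\Lambda_{l-1}$, the total gain is at most
\[
3(2k+1)^2\Theta_l+\frac{Bk}2\big(k^6\Lambda_{l-1}+2\Lambda_l\big)
=\Big(\frac{k^6}2+O(k^5)\Big)\Lambda_l\le k^6\Lambda_l .
\]
This proves \eqref{eq:gain}.

If the outer call times out, its gain is at most $k^6\Lambda_\ell\le\tau_\ell\rho/100$. By \eqref{eq:oracle}, each of its $\tau_\ell$ rounds has conditional mean gain at least $0.9\rho$. The martingale part of the gain is then below $-\tau_\ell\rho/2$. On every path, the energy before the last round is at most $\Lambda_\ell^2$, and the last round adds at most $3\kappa^2\rho^2+2\sum\nu_t^2$. The stopped martingale thus has second moment $O(\Lambda_\ell^2+\kappa^2\rho^2)$. Chebyshev's inequality and \eqref{eq:params} bound the probability of a timeout by
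\[
O\Big(\frac{\Lambda_\ell^2}{\tau_\ell^2w_\ell^2}+\frac{\kappa^2}{\tau_\ell^2}\Big)=O(k^{-12}).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:plane}
There is an absolute constant $C$ such that, under (A1)--(A3) and for every $n\ge2$,
\[
\sigma\Phi_2\lesssim\Err_{2,n}\lesssim\sigma\Phi_2\exp\big(C\sqrt{\log\kappa}\big).
\]
The algorithm attaining the upper bound uses neither $n$ nor the indices $i_t$.
\end{theorem}
\begin{proof}
The lower bound is in Theorem \ref{th:adaptive}. Take $k=\lceil k_0\exp\sqrt{\log\kappa}\,\rceil$ with a large absolute constant $k_0\ge B^2$. Let $\ell$ be the least level with $\tau_\ell\ge B^\ell k^9D$, which is the hypothesis of Lemma \ref{lem:complete}. Since $\beta\le\kappa^3$, we have $\tau_0\le3D$ and $D\le2\kappa^2$. Together with $k/B\ge\sqrt k$, this gives
\[
1\le\ell\le19+2\log D/\log k\lesssim1+\sqrt{\log\kappa}.
\]
By minimality, $w_\ell=2k^2\tau_{\ell-1}\le2k^{11}B^\ell D\lesssim D\exp(C\sqrt{\log\kappa})$. By Lemmas \ref{lem:sound} and \ref{lem:complete}, a call of level $\ell$ is a test of width $w_\ell$ and accuracy $1/k$. Proposition \ref{prop:track} completes the proof.
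\end{proof}

\subsection{Analysis on the line}
On the line, a test can keep all its queries on one side of a nearby minimizer. All responses can then be pooled, which removes the mixed term.

\begin{theorem}\label{th:line}
Under (A1)--(A3), we have $\sigma\Phi_1\lesssim\sup_n\Err_{1,n}\lesssim\sigma\Phi_1\sqrt{\log2\kappa}$.
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{lem:basic}. The upper bound follows from Proposition \ref{prop:track} and the test in Appendix \ref{app:line}.
\end{proof}

\begin{remark}
These improvements cannot come from a sharper analysis of \eqref{eq:sogd} with a constant stepsize $\alpha>0$. For $\kappa>1$, take the two scalar components $\frac12(1\pm(\kappa-1))(x-t)^2$. The mean-square error is unbounded unless $(1-\alpha)^2+\alpha^2(\kappa-1)^2<1$. In that case, the mean lag tends to $1/\alpha\ge\kappa^2/4$.
\end{remark}

\section{Dynamic Regret Analysis}
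Our lower bounds hold for time averages, so they also apply to dynamic regret.

\begin{theorem}\label{th:regret}
Assume (A1)--(A3) and $n\ge2$. For adaptive environments with $p\ge4$, and for oblivious environments with $p\ge6$,
\[
\inf_{\rm algorithms}\ \sup_{\rm environments}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\E\big(f_t(x_t)-f_t(x_t^*)\big)\asymp m\sigma^2\Phi_3^2 .
\]
\end{theorem}
\begin{proof}
Strong convexity gives $f_t(x_t)-f_t(x_t^*)\ge\frac12\norm{x_t-x_t^*}^2$, so Theorems \ref{th:adaptive} and \ref{th:oblivious} give the lower bound. For the upper bound, use the method of Proposition \ref{prop:ogd}. By \eqref{eq:step}, $W_t\ge U_{t+1}-2\sqrt{U_{t+1}}$. Convexity then yields
\[
2\alpha\,\E\big(f_t(x_t)-f_t(x_t^*)\big)\le U_t-U_{t+1}+2\sqrt{U_{t+1}}+2\alpha^2(\kappa^2U_t+\beta^2).
\]
Average over $t$, and use $\limsup U_t\le27\Phi_3^2$ and $\alpha=1/(2\Phi_3)$.
\end{proof}

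\section{Conclusion}
In this paper, we determined the minimax tracking error for finite sums with smooth components, up to a factor $\kappa^{o(1)}$, in every dimension, for adaptive environments and the worst number of components. The sequential SDP bound of \cite{SDH} has the optimal exponent of $\kappa$ from dimension three on. In dimensions one and two, it can be improved by almost a factor $\kappa$ when $G\lesssim L\sigma$. The subpolynomial gaps for $p\le3$ remain open. So does the order of the minimax error for oblivious environments with $2\le p\le5$, which our six-dimensional construction does not address.

\appendix
\section{Proof of Theorem \ref{th:line}}\label{app:line}
We construct a test for $e=+1$. Let $k$ be a large absolute integer, and let $\tau$ be a positive integer. Set
\[
w=k\tau,\qquad\Lambda=k(\kappa w+\beta\sqrt w),\qquad\ell=\lceil\log_2\Lambda\rceil,\qquad\Theta=k\sqrt\ell\,\Lambda .
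\]
Choose $\tau=\lceil C\Phi_1\sqrt{\log2\kappa}\,\rceil$. Since $\beta\le\kappa^3$, we have $\ell\lesssim\log(Ck\kappa)$. Hence $\tau w\ge\Theta$ once $C$ is large enough in terms of $k$. The implied constants below do not depend on $k$ or $C$.

\emph{The test.} Number the rounds $t=0,\ldots,\tau-1$. Query $x_t=y_t-t$, where $y_0=c-2w$ and $y_t$ changes only as follows. For each $s\in\{1,2,4,\ldots\}$ with $2\kappa s<\Lambda$, divide time into consecutive windows. A window that starts in round $t_0$ ends after $s$ rounds, or as soon as it contains
\[
N_s=\big\lceil6\beta^2\min\{s,\tau\}/(\kappa s)^2\big\rceil+3\ell
\]
responses with $|g_t|>2\kappa s$. In the latter case the window is \emph{full}, and we replace $y$ by $\max\{y,y_{t_0}+s\}$. The test clears $c$ and ends as soon as $y>c+2w$, or $|g_t|>\Lambda$, or $\sum_{j\le t}g_j>\Theta$. All queries lie in $\Ball(c,3w)$.

\emph{Energy.} There are at most $\ell$ scales $s$. Over a full window, $y$ grows by at least $s$, so there are $O(w/s+1)$ windows of scale $s$. The responses with $2\kappa s<|g_t|\le4\kappa s$ therefore have energy
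\[
\lesssim(w/s+1)N_s\kappa^2s^2\lesssim\beta^2w+\ell\kappa^2(ws+s^2).
\]
Those with $|g_t|\le2\kappa$ contribute at most $4\kappa^2\tau$. Summing over the scales, the energy before the last round is $O(\ell\Lambda^2)$. With $\rho=|c-z_0|$, the last round adds $O(\kappa^2(\rho+w)^2+\sum\nu_t^2)$. So the stopped martingale $Y=\sum(g_t-h_t)$ has second moment $O(\ell\Lambda^2+\kappa^2\rho^2)$.

\emph{Verification of (T1).} Suppose $\rho\le w$. In each round, $\nu_t>\kappa s$ has conditional probability at most $q=\beta^2/(\kappa s)^2$. A given interval of $b=\min\{s,\tau\}$ rounds contains $N_s$ such rounds with probability at most $\binom b{N_s}q^{N_s}\le2^{-N_s}\le2^{-3\ell}$. Except with probability $\tau\ell2^{-3\ell}\le k^{-2}$, this happens for no interval and no scale.

On that event, we show by induction that $y_t<z_t+t$, that is, $x_t<z_t$. This holds at $t=0$, and $z_t+t$ is nondecreasing. A full window contains a round $j$ with $|g_j|>2\kappa s$ and $\nu_j\le\kappa s$. By \eqref{eq:oracle} and the induction hypothesis, $z_j-x_j>s$. Hence $y_{t_0}+s\le y_j+s<z_j+j$, and the update preserves the claim.

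Consequently, $y$ stays below $c+w+2\tau\le c+2w$, and all $h_t$ are negative. The test can then clear $c$ only if $Y$ exceeds $\Theta$ or some $\nu_t$ exceeds $\Lambda/2$. By the inequalities of Doob and Markov, both events have probability $O(k^{-2})$.

\emph{Verification of (T2).} Suppose $c-z_0=\rho\ge100w$. Then $h_t\ge0.9\rho$ in every round. If the test does not clear $c$, its final martingale value satisfies $Y\le\Theta-0.9\tau\rho\le-\tau\rho/2$. Since $\tau w\ge\Theta\ge k^2\kappa w$, Chebyshev's inequality bounds the probability of this by $O(k^{-2})$.

For large $k$, the test thus has width $w$ and accuracy $1/k$. As $k$ and $C$ are absolute constants, $w$ has order $\Phi_1\sqrt{\log2\kappa}$. \qed

\end{document}
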